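# The Query Complexity of Sampling from the Ising $p$-Spin Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of the Hamiltonian are needed to sample from the pure Ising $p$-spin Gibbs measure on $\{\pm1\}^n$ with zero external field, when computation between queries is free. We give explicit inverse temperatures $b_k=b_k(p)$ and prove two results for all fixed $p\ge k\ge k_0$, where $k_0$ is an absolute constant.

Our first result is a sampler for $\beta\le(1+\frac1{10k})b_k$. It reaches any fixed total variation error with $O(n^{k+1})$ evaluations in two parallel rounds. It works deep inside the shattered phase, but takes exponential time between rounds.

Our second result is an unconditional lower bound. For $\beta\ge(1+k^{-2})b_k$, every algorithm needs $\Omega(n^k)$ queries, however many rounds it uses, even if it may query arbitrary linear functionals of the disorder.

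For large $p$, these results fix the exponent of the query complexity to within two at every $\beta$ above a constant multiple of the dynamical threshold. When $k$ is a fixed fraction of a large $p$, the sampler improves, and the complexity is exactly $\Theta(n^k)$ on an interval of temperatures.

## 1 Introduction

Many samplers see their target $\mu\propto e^{\beta H}$ only through a routine that evaluates $H$ or its derivatives. Glauber dynamics, tempering and stochastic localization are all of this kind. The basic costs of such a sampler are the number of evaluations and the number of parallel rounds in which they are made.

We study these costs for the pure Ising $p$-spin model with zero external field:
$$H(x)=\frac{\sqrt{p!}}{n^{(p-1)/2}}\sum_{J\subseteq[n],\,|J|=p}G_J\,x^J,\qquad \mu_G(x)=\frac{e^{\beta H(x)}}{Z}.$$
Here $x\in\{\pm1\}^n$, $x^J=\prod_{i\in J}x_i$, and the disorder $G$ has independent standard Gaussian entries.

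Much is known at high temperature. Anari, Das and Haqi [ADH26] sample in total variation in $\widetilde O(n^{1/3})$ parallel time, improving on Lee [Lee23]. El Alaoui, Montanari and Sellke [EMS25] sample in normalized Wasserstein distance with a bounded number of gradient evaluations.

Such methods are predicted to fail beyond the dynamical threshold $\beta_{\rm dyn}=(1+o_p(1))\sqrt{2\ln p/p}$, where the measure shatters into exponentially many clusters. The published lower bounds there concern particular Markov chains, or algorithms that depend stably on $G$. On the other side, $O(n^p)$ evaluations determine $G$ completely. This leaves the following question.

> *At a given temperature, how many queries to the Hamiltonian does a sampler need, and in how many rounds can it make them?*

Write $\hat\mu_G$ for the output law of an algorithm. Let $Q_n(p,\beta,\varepsilon)$ be the least number of evaluations of $H$ on $\{\pm1\}^n$ with which some randomized adaptive algorithm achieves $\mathbb E_G\,d_{\rm TV}(\hat\mu_G,\mu_G)\le\varepsilon$. Answers are exact real numbers, and other computation is free. The parameters $p$, $\beta$ and $\varepsilon\in(0,1)$ are fixed as $n\to\infty$.

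Our lower bound also allows *linear queries*, which return $\langle G,v\rangle$ for any chosen vector $v$. A value of $H$, a partial derivative of any order, and a coefficient $G_J$ each cost one linear query.

### 1.1 Our Contributions

Let $h$ be the binary entropy in nats. For $\kappa\in[0,1]$ and $1\le k\le p$, define
$$s(\kappa)=h\Big(\frac{1-\sqrt{1-\kappa}}2\Big),\qquad \theta_k(\kappa)=\Pr[\mathrm{Bin}(p,\kappa)<k],\qquad b_k=\max_{\kappa\in[0,1]}\sqrt{2s(\kappa)\theta_k(\kappa)}.$$
Throughout, $k_0$ is a large absolute constant, and $k_0(\gamma)$ is a large constant depending only on $\gamma\in(0,1]$.

**Theorem 1.1 (Two-round sampler; see Theorem 3.1).** *Let $p\ge k\ge k_0$ and $\beta\le(1+\frac1{10k})b_k$. For every fixed $\varepsilon>0$, two rounds of $O(n^{k+1})$ evaluations suffice for expected total variation error $\varepsilon$. If moreover $k\ge\max(k_0(\gamma),\gamma p)$ and $\beta\le(1+\frac\gamma{10k})b_k$, then $O(n^k)$ evaluations suffice. The algorithm takes exponential time.*

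**Theorem 1.2 (Lower bound; see Theorem 4.1).** *Let $p\ge k\ge k_0$ and $\beta\ge(1+k^{-2})b_k$. Every algorithm making $o(n^k)$ adaptive linear queries has total variation error tending to $1$. Its normalized Wasserstein error stays bounded away from $0$.*

The temperature ranges in the two theorems overlap, which gives the following picture.

**Corollary 1.3.** *Let $p\ge k_0$ and $\beta\ge(1+k_0^{-2})b_{k_0}$. Let $k$ be the largest integer in $[k_0,p]$ with $(1+k^{-2})b_k\le\beta$.*

1. *We have $Q_n=\Omega(n^k)$ and $Q_n=O(n^{k+2})$.*
2. *Fix $0<\beta<\sqrt{2\ln2}$, and let $\delta<1/2$ solve $h(\delta)=\beta^2/2$. For large $p$, we have $Q_n=O(n^{k+1})$ and $k=(4\delta(1-\delta)+o_p(1))\,p$.*
3. *If $\beta\ge\sqrt{2\ln2}$, then $Q_n=\Theta(n^p)$.*

*In addition, for each $j$ with $\max(k_0(\gamma),\gamma p)\le j\le p$, we have $Q_n=\Theta(n^j)$ on the nonempty interval*
$$(1+j^{-2})\,b_j\le\beta\le\Big(1+\frac{\gamma}{10j}\Big)b_j.$$

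For large fixed $k$ and $p\to\infty$, the threshold $b_k$ is close to $\frac12\sqrt k\,\beta_{\rm dyn}$. A polynomial query budget with exponent independent of $p$ can therefore pass the dynamical threshold by any constant factor, but by no more. Unlimited adaptivity lowers the exponent by at most two compared with two rounds.

We do not optimize $k_0$, so the results say nothing about small $p$. Below $b_{k_0}$ they give only $Q_n=O(n^{k_0+1})$. The exact exponent between the intervals of Corollary 1.3 remains open.

### 1.2 Related Work

**Sampling from mean-field spin glasses.** Glauber dynamics mixes in $O(n\log n)$ steps at sufficiently high temperature [AJKPV24]. The parallel samplers of [Lee23, ADH26] resample a small block from a Taylor approximation of $H$ and correct the error by rejection. The approximation is linear in [Lee23] and quadratic in [ADH26], and this progression is our starting point. Their blocks are small enough that the Taylor remainder is bounded. We use a single proposal of higher degree, which changes linearly many spins and leaves a remainder of variance $\Theta(n)$.

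**Hardness for restricted algorithms.** Shattering of the Ising model is proved in [GJK23, ElA24], and it rules out stable samplers [EMS25]. Slow mixing of Glauber dynamics is studied in [KW26]. For optimization, overlap gap arguments obstruct low-degree and Lipschitz algorithms [GJW20, HS21]. Unstable algorithms can sample in the shattered phase of certain sparse models [ZSSJ26]. Our lower bound assumes no stability.

**Query lower bounds.** Unconditional bounds are known for the continuous random energy model [AM20], where the tree structure is visible to the algorithm, and for principal component analysis with matrix–vector queries [SER18]. Recent round lower bounds for continuous sampling use specially constructed targets [Dog26, KoW26]. We are not aware of published query bounds for $p$-spin sampling whose exponent depends on the temperature.

### 1.3 Overview of Our Techniques

**The thresholds.** Choose a random vertex $y$ and evaluate $H$ on the Hamming ball of radius $k-1$ around it. There are about $e^{ns(\kappa)}$ vertices at distance $\delta n$ from $y$, where $\kappa=4\delta(1-\delta)$. The evaluations explain a fraction $\theta_k(\kappa)$ of the variance of $H$ at each of them. If these energies were independent, the best predicted energy would be $n\sqrt{2s\theta_k}$. A Gibbs sample has energy close to $\beta n$, which suggests the threshold $b_k$.

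**The sampler.** Finding a point of the right energy is not enough for sampling. Given a Gibbs sample $x$, the disorder looks like Gaussian noise plus a spike in the direction of $x$. A point chosen with a Taylor polynomial leaves a second signal in the disorder, which depends on the center $y$.

We reweight the Taylor terms so that this second signal has no constant or linear part in $y$. It is then too weak to reveal $y$. Averaging over $y$ leaves only a bounded fluctuation in the density, which a second round removes.

> **Algorithm 1.** Run $T$ independent trials in parallel. Return the first accepted point, or an arbitrary point if there is none. Each trial is as follows.
>
> 1. Draw $y\in\{\pm1\}^n$ uniformly. **Query** $H$ within Hamming distance $K$ of $y$, and form the reweighted Taylor polynomial $\widetilde H_y$ of (6).
> 2. Let $P$ be the law of $n$ independent signs of mean $\sqrt{1-\kappa}$. Draw $\tau$ with probability proportional to
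> $$P(\tau)\exp\Big(\beta\widetilde H_y(y\circ\tau)-\tfrac{\beta^2}2\operatorname{Var}_G\widetilde H_y(y\circ\tau)\Big),$$
> and set $x=y\circ\tau$, the coordinatewise product.
> 3. **Query** $H$ within distance $2$ of $x$, and compute the weight $\mathcal W(x)$ of Section 3.4. Accept $x$ with probability $\min(1,\alpha/\mathcal W(x))$.

Averaging out an auxiliary variable to recover a target is the idea behind pseudo-marginal methods [AR09]. Our analysis uses quiet planting [AC08] and truncated second moments [Tal00, BKL02].

**The lower bound.** We follow the conditional law of the eventual output as the answers arrive. After $o(n)$ further bits are revealed, this law is sub-Gaussian around its mean. A space of $o(n^k)$ queries then sees only the Taylor terms of degree less than $k$ at that mean.

While the law is spread out, many independent copies of the output must all have high predicted energy. A martingale bound limits that energy to about $b_kn$. Once the law has concentrated, too little entropy remains to gain much more. The use of many copies is in the spirit of multi-overlap gap arguments [GJK23, HS21].

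## 2 Preliminaries

### 2.1 Notation

Put $R(x,z)=\langle x,z\rangle/n$ and $\phi(x)=\sqrt{p!/n^p}\,(x^J)_{|J|=p}$, so that $H(x)=\sqrt n\langle G,\phi(x)\rangle$. We identify the space of disorders isometrically with the symmetric $p$-tensors that vanish on repeated indices. Then $\phi(x)$ is the orthogonal projection of $n^{-p/2}x^{\otimes p}$ onto this space. For vertices $x,z$ it follows that
$$\|\phi(x)\|\le1,\qquad\|\phi(x)-\phi(z)\|^2\le2\big(1-R(x,z)^p\big).\tag{1}$$

The distance $W_{2,n}$ is the Euclidean 2-Wasserstein distance divided by $\sqrt n$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with all other parameters fixed. The symbol $o_k(1)$ refers to $k\to\infty$, uniformly in $p\ge k$. The letters $c,C$ denote absolute constants.

### 2.2 The Entropy Function

The number $s(\kappa)$ is the entropy of a random sign of variance $\kappa$. We set $s(\kappa)=\ln2$ for $\kappa\ge1$.

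**Lemma 2.1.** *The function $s$ is nondecreasing and concave. For $\kappa\in(0,1]$, the following hold.*

1. *We have $s(\kappa)/2\le\kappa s'(\kappa)\le s(\kappa)$. Hence $s(t\kappa)\le\max(t,\sqrt t)\,s(\kappa)$ for all $t\ge0$.*
2. *For $N$ larger than an absolute constant and $0\le t\le N^{-1/2}$,*
$$h(t\kappa)\le\big(N^{-1/3}\min(1,Nt)+N^{-3}\big)s(\kappa).$$

*Proof.* On $[0,1]$ we have
$$s(\kappa)=\ln2-\sum_{j\ge1}\frac{(1-\kappa)^j}{2j(2j-1)},\qquad s'(\kappa)=\frac{\operatorname{atanh}a}{2a},\quad a=\sqrt{1-\kappa}.$$
This gives monotonicity and concavity, and $\kappa s'\le s$ follows because $s(0)=0$. With $a=\tanh z$, we have $\sqrt\kappa\,s'(\kappa)=z/(2\sinh z)$, which increases with $\kappa$. Integrating gives $s\le2\kappa s'$.

For part 2, use $s(\kappa)\ge h(\kappa/4)\ge\frac\kappa4\ln\frac e\kappa$ to get
$$h(t\kappa)\le t\kappa\ln\frac{e}{t\kappa}\le4t\ln\frac et\cdot s(\kappa).$$
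If $t\ge N^{-4}$, then $4t\ln(e/t)\le20t\ln N$, and $t\le N^{-1/2}\min(1,Nt)$. Otherwise $4t\ln(e/t)\le N^{-3}$. ∎

### 2.3 The Thresholds

**Lemma 2.2.** *Let $\kappa$ attain the maximum defining $b_k$. Put $u=p\kappa$, $V=u(1-\kappa)$ and $w_j=\Pr[\mathrm{Bin}(p,\kappa)=j]$. Then*
$$b_k^2=(2+o_k(1))\,s(k/p),\qquad\theta_k(\kappa)=1-o_k(1),\qquad u=(1+o_k(1))\,k,\qquad 1/V=o_k(1).$$
*For $k\ge k_0$, we also have*
$$u<k,\qquad\frac{\theta_k(\kappa)}{2k}\le w_k\le\frac1k,\qquad(1+k^{-2})^2b_k^2\le2\ln2\,(1-p^{-2}).$$

*Proof.* At the point $(k-k^{2/3})/p$, Chebyshev's inequality and Lemma 2.1 give $s\theta_k\ge(1-k^{-1/3})^2s(k/p)$. If $u\ge k+k^{2/3}$, they give
$$s\theta_k\le\frac uk\cdot\frac u{(u-k)^2}\,s(k/p)\le4k^{-1/3}s(k/p).$$
So for large $k$, the maximizer has $u\le k+k^{2/3}$. The first three claims now follow from Lemma 2.1(1).

Since $u\to\infty$ and $\kappa^p\le1-\theta_k\to0$, we have $V\to\infty$. The central limit theorem and $\theta_k\to1$ then force $u<k$.

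The maximizer lies in $(0,1)$, and $\theta_k'(\kappa)=-kw_k/\kappa$. Stationarity therefore gives $w_k=\theta_k\,\kappa s'/(ks)$, and Lemma 2.1(1) bounds this.

For $k\le p/2$, the last claim follows from the first. For $k>p/2$, it follows from $b_k^2\le b_p^2\le2\ln2-1/p$. To check this inequality, note that $2s\le2\ln2-1/p$ at points below $1-1/p$, while $\theta_p\le3/4$ at all other points. ∎

## 3 Two-Round Sampler for the $p$-Spin Model

**Theorem 3.1.** *Let $p\ge k$, and suppose that one of the following holds.*

- *(i) $k\ge k_0$ and $K=k+1$. In this case, set $\gamma=1$.*
- *(ii) $k\ge\max(k_0(\gamma),\gamma p)$ and $K=k$.*

*Then for every $\beta\le(1+\frac\gamma{10k})b_k$ and $\varepsilon>0$, there is an algorithm that makes $O(n^K)$ evaluations of $H$ in two rounds and satisfies $\mathbb E_G\,d_{\rm TV}(\hat\mu_G,\mu_G)\le\varepsilon$ for all large $n$.*

A Hamming ball of radius $p$ determines $H$. We may therefore assume $K<p$, and analyze Algorithm 1.

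### 3.1 Technical Preliminaries

Fix $\kappa\in(0,1]$, and write $a=\sqrt{1-\kappa}$ and $s=s(\kappa)$. Let $\tau\sim P$ have independent signs of mean $a$, and put $\zeta_i=(\tau_i-a)/\sqrt\kappa$.

The symmetric functions of $p$ such signs have the orthonormal basis
$$\chi_j=\binom pj^{-1/2}\sum_{I\subseteq[p],\,|I|=j}\zeta^I,\qquad0\le j\le p.$$
The *levels* of $f=\sum_j\hat f_j\chi_j$ are the indices $j$ with $\hat f_j\ne0$, and $\|f\|^2=\sum_j\hat f_j^2$. Define
$$\psi_f(\tau)=\sqrt{p!/n^p}\,\big(f(\tau_J)\big)_{|J|=p},\qquad X_f(\tau)=\beta\sqrt n\,\langle G,\psi_f(\tau)\rangle,$$
$$W_f(G)=\mathbb E_{\tau\sim P}\,e^{X_f(\tau)-\frac12\operatorname{Var}X_f(\tau)},\qquad Y_{f,g}=\operatorname{Cov}\big(X_f(\tau),X_g(\tau')\big).$$
Thus $\mathbb EW_f=1$ and $\mathbb E[W_fW_g]=\mathbb Ee^{Y_{f,g}}$, where $\tau,\tau'$ are independent.

Call $\tau$ *typical* if $|\frac1n\sum_i\zeta_i|\le n^{-1/3}$. This has probability $1-o(1)$. Let $\mathcal T$ be the event that both $\tau$ and $\tau'$ are typical, and put $r=R(\zeta,\zeta')$.

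**Lemma 3.2.** *Let all levels of $f$ and $g$ be at least $2$.*

1. *For typical $\tau,\tau'$, we have $|r|\le1+o(1)$ and*
$$Y_{f,g}=\beta^2n\sum_j\hat f_j\hat g_jr^j+O(n^{2/3}r^2+1).$$
2. *If all levels of $f$ are at least $3$, then $Y_{f,g}\to0$ in $L^2$.*
3. *We have $\mathbb E[e^{snr^2/8};\mathcal T]=O(1)$.*
4. *Uniformly in $0\le t\le1/3$,*
$$\Pr[\mathcal T,\ |r|\ge1-t]\le e^{n(h(\kappa t)-s)+o(n)}.$$

*Proof.* Since $\zeta_i^2$ is an affine function of $\zeta_i$, typical vectors have $R(\zeta,\zeta)=1+o(1)$. This bounds $|r|$.

Write $\langle\psi_f(\tau),\psi_g(\tau')\rangle$ as $n^{-p}$ times a sum over ordered tuples of distinct indices. Allowing repeated indices changes it by $O(1/n)$. A pair of monomials $\zeta^I,\zeta'^{I'}$ then contributes a multiple of
$$r^{|I\cap I'|}\,r_1^{|I\setminus I'|}\,r_2^{|I'\setminus I|},$$
where $r_1,r_2$ are the empirical means of $\zeta,\zeta'$. The pairs with $I=I'$ give the main term of part 1. Every other pair has $|I\cup I'|\ge3$ and contains a factor $r_1$ or $r_2$, so it contributes $O(n^{-1/3}r^2+n^{-1})$.

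For part 2, keep the indices distinct. The variables $\zeta_i$, $\zeta_i'$ and $\zeta_i\zeta_i'$ are centered. The term of $(I,I')$ is thus a completely degenerate U-statistic of order $|I\cup I'|\ge3$. Its second moment is $O(n^{-3})$.

For part 3, we use the Kearns–Saul inequality [KS98, BK13]:
$$\mathbb Ee^{t(\tau_i-a)}\le\exp\Big(\frac{a\,t^2}{2\operatorname{atanh}a}\Big).$$
By Lemma 2.1, it gives $\mathbb Ee^{t\zeta_i}\le e^{t^2/(4\kappa s')}\le e^{t^2/(2s)}$. Given a typical $\tau$, we therefore have $\Pr[|r|\ge t]\le2e^{-snt^2/4}$.

For part 4, note that $R(\tau,\tau')=a^2+\kappa r+o(1)$ on $\mathcal T$. If $r\ge1-t$, then $\tau$ and $\tau'$ differ on a fraction at most $\kappa t/2+o(1)$ of the coordinates.

If $r\le t-1$, then $0\le R(1-\tau,1-\tau')=(1-a)^2+\kappa r+o(1)$ forces $a\le t+o(1)$. The two vectors then agree on a fraction at most $a^2+\kappa t/2+o(1)\le\kappa t+o(1)$.

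In both cases, $\tau'$ lies within distance $(\kappa t+o(1))n$ of $\tau$ or $-\tau$. Each typical $\tau'$ has probability $e^{-ns+o(n)}$, and counting finishes the proof. ∎

### 3.2 Concentration of Partition Functions

The first lemma will control the normalizing constant of the proposal.

**Lemma 3.3.** *Let all levels of $f$ be at least $\ell$, where $\ell$ exceeds an absolute constant. If $B:=\beta^2\|f\|^2\le2s(1-\ell^{-2})$, then $W_f\to1$ in $L^1$.*

*Proof.* Obtain $\overline W\le W_f$ by keeping only typical $\tau$ with $X_f(\tau)\le\operatorname{Var}X_f(\tau)+n^{2/3}$. Under the Gaussian tilt, $X_f(\tau)$ has mean equal to its variance, so $\mathbb E\overline W\to1$. It suffices to show $\mathbb E\overline W^2\le1+o(1)$.

First consider typical pairs with $|r|\le1-\ell^{-1/2}$. For these, $2|r|^{\ell-2}\le1/20$, so Lemma 3.2(1) gives $|Y_{f,f}|\le snr^2/16+O(1)$. By parts 2 and 3 of that lemma, $e^{Y_{f,f}}$ tends to $1$ in probability and is bounded in $L^2$ on this event. These pairs contribute at most $1+o(1)$.

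For the remaining typical pairs, put
$$t=(1-|r|)_+\le\ell^{-1/2},\qquad\rho=(1-t)^\ell,\qquad v=\min(1,\ell t).$$
Let $S=X_f(\tau)+X_f(\tau')$. Each summand has variance $Bn+o(n)$, and $\operatorname{Var}S\le2Bn(1+\rho)+o(n)$. The truncation imposes $S\le2Bn+o(n)$. Applying this bound to the factor $e^{\rho S/(1+\rho)}$ of $e^S$ gives
$$\mathbb E\big[e^{S-Bn};\,S\le2Bn+o(n)\big]\le\exp\Big(\frac{Bn\rho}{1+\rho}+o(n)\Big).$$

Since $1-\rho\ge v/2$, we have $\rho/(1+\rho)\le\frac12(1-v/4)$. By Lemmas 3.2(4) and 2.1(2), the exponential rate of the contribution of a given value of $r$ is at most
$$s(1-\ell^{-2})(1-v/4)-s+s(\ell^{-1/3}v+\ell^{-3})\le-\frac{s}{2\ell^2}.$$
There are only polynomially many values of $r$, so these pairs contribute $o(1)$. ∎

Let $\mathbb P_0$ be the *planted law*: $x$ is uniform, and given $x$, the disorder is $G\sim\mathcal N(\beta\sqrt n\,\phi(x),I)$. The total variation distance between $\mathbb P_0$ and the law of $(G,x)$ with $x\sim\mu_G$ is $\frac12\mathbb E|Z/\mathbb EZ-1|$. Taking $\kappa=1$ and $f=\chi_p$ in Lemma 3.3 recovers a known fact [Tal00, BKL02]. For $p\ge k_0$,
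$$\beta^2\le2\ln2\,(1-p^{-2})\quad\Longrightarrow\quad\mathbb E\,|Z/\mathbb EZ-1|\to0.\tag{2}$$

The second lemma will control the trace that the center $y$ leaves in the disorder.

**Lemma 3.4.** *Let all levels of $g$ be at least $2$, and suppose that $\beta^2\|g\|^2\le s/20$. Put $g_2=\hat g_2\chi_2$. Then*
$$\mathbb E|W_g-W_{g_2}|\to0,\qquad\lim_{\alpha\downarrow0}\ \limsup_{n\to\infty}\ \Pr[W_{g_2}<\alpha]=0.$$

*Proof.* Let bars denote restriction to typical $\tau$. This changes each partition function by $o(1)$ in $L^1$.

Consider the four covariances $Y$ formed from $g$ and $g_2$. On $\mathcal T$, each satisfies $|Y|\le snr^2/16+O(1)$, so $\mathbb E[e^{2|Y|};\mathcal T]=O(1)$. By Lemma 3.2(2), their differences tend to zero in probability. Expanding the square gives $\mathbb E(\overline W_g-\overline W_{g_2})^2\to0$.

For the lower tail, we use Talagrand's convexity argument [Tal11]. Write $\overline W=\overline W_{g_2}$ and $Y=Y_{g_2,g_2}$. Then
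$$\mathbb E\overline W\to1,\qquad\mathbb E\overline W^2=O(1),\qquad\mathbb E\|\nabla_G\overline W\|^2=\mathbb E[Ye^Y;\mathcal T]=O(1).$$
By the Paley–Zygmund and Markov inequalities, there is a constant $A$ such that the set
$$\mathcal S=\{G:\overline W\ge\tfrac12,\ \|\nabla_G\overline W\|\le A\}$$
has probability bounded away from zero. Since $\ln\overline W$ is convex in $G$,
$$\ln\overline W(G)\ge-\ln2-2A\operatorname{dist}(G,\mathcal S).$$
Gaussian concentration shows that this distance is bounded in probability. Finally, $W_{g_2}\ge\overline W$. ∎

### 3.3 Construction of the Proposal

Take $\kappa,u,V,w_j$ as in Lemma 2.2, and put $\theta=\theta_k(\kappa)$ and $\ell=\lceil k/2\rceil$. With $D\sim\mathrm{Bin}(p,\kappa)$, define
$$A_i=\mathbb E\big[(D-u)^i;\ \ell\le D\le K\big],\qquad\frac1\Lambda=A_0-\frac{A_1^2}{A_2},$$
$$c_j=\Lambda\Big(1-\frac{A_1}{A_2}(j-u)\Big),\qquad f=\sum_{j=\ell}^Kc_j\sqrt{w_j}\,\chi_j.$$
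Direct substitution gives
$$\sum_{j=\ell}^Kc_jw_j=1,\qquad\sum_{j=\ell}^Kj\,c_jw_j=u,\qquad\|f\|^2=\Lambda.\tag{3}$$

**Lemma 3.5.** *Let $g=f\cdot\prod_{i=1}^p\tau_i-1$. Under the assumptions of Theorem 3.1, $f$ satisfies the hypotheses of Lemma 3.3 and $g$ satisfies those of Lemma 3.4.*

*Proof.* Substituting $\tau_i=a+\sqrt\kappa\,\zeta_i$ gives
$$\prod_{i=1}^p\tau_i=\sum_j\sqrt{w_j}\,\chi_j,\qquad\sum_{l=1}^p\prod_{i\ne l}\tau_i=\sum_j\frac{p-j}{a}\sqrt{w_j}\,\chi_j.$$
By (3) and symmetry, $\mathbb Eg=0$ and $\mathbb E[(g+1)\tau_1]=(p-u)/(pa)=a$. So $g$ has no level $0$ or $1$. Since $(g+1)^2=f^2$, we also have $\|g\|^2=\Lambda-1$.

It remains to estimate $\Lambda$. A Chernoff bound gives $\Pr[D<\ell]\le e^{-ck}$. De Moivre's identity, which follows by induction on $K$, gives
$$\mathbb E[u-D;\ D\le K]=(p-K)\kappa w_K\le Vw_K.$$
Since $\mathbb E(D-u)^4\le4V^2$ and $\Pr[\ell\le D\le K]=1-o_k(1)$, Cauchy–Schwarz gives $A_2=(1-o_k(1))V$. Hence
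$$\frac1\Lambda\ge\Pr[D\le K]-(1+o_k(1))\,Vw_K^2-Ce^{-ck}.\tag{4}$$

Because $u<k$, we have $w_{k+1}\le w_k\le1/k$, and so $Vw_K\le1-\kappa$.

- If $K=k+1$, the right side of (4) is at least $\theta+(1-o_k(1))w_k$.
- If $K=k$, it is at least $\theta+(\kappa-o_k(1))w_k$, and here $\kappa\ge\gamma-o_k(1)$.

In both cases, $w_k\ge\theta/(2k)$ gives $1/\Lambda\ge\theta(1+\frac\gamma{3k})$. Since $b_k^2=2s\theta$,
$$\beta^2\Lambda\le2s\,\frac{(1+\gamma/(10k))^2}{1+\gamma/(3k)}\le2s(1-\ell^{-2}).\tag{5}$$
Finally, $1\le\Lambda\le1+o_k(1)$, so $\beta^2\|g\|^2\le s/20$. ∎

Write $G\circ y=(G_Jy^J)_J$. The proposal Hamiltonian is
$$\widetilde H_y(y\circ\tau)=\sqrt n\,\langle G\circ y,\psi_f(\tau)\rangle.$$
The function $f$ is symmetric and has degree at most $K$. It can therefore be written as $\sum_{|I|\le K}d_{|I|}(\tau-1)^I$ for some numbers $d_0,\dots,d_K$. It follows that
$$\widetilde H_y(x)=\sum_{I\subseteq[n],\,|I|\le K}d_{|I|}\,\partial_IH(y)\,(x-y)^I.\tag{6}$$
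Since $H$ is multilinear, $\partial_IH(y)$ is a signed average of $H$ over the vertices that agree with $y$ outside $I$. The first round of queries thus determines $\widetilde H_y$.

### 3.4 Proof of Theorem 3.1

Let $\psi_1$ be the constant vector $\psi_f$ obtained from $f\equiv1$. Define
$$G^x=G\circ x-\beta\sqrt n\,\psi_1,\qquad\mathcal W(x)=W_{g_2}(G^x).$$
Under $\mathbb P_0$, the vector $G^x$ is a standard Gaussian. The argument for (6) shows that $\mathcal W(x)$ is determined by the values of $H$ within distance $2$ of $x$.

**The law of a proposal.** Let $L(G,y,\tau)$ be the exponential factor in step 2 of Algorithm 1. As reference measure, take $G$ standard Gaussian, $y$ uniform and $\tau\sim P$, all independent. The algorithm's triple $(G,y,\tau)$ has density $L/W_f(G\circ y)$.

Let $\mathbb P_1$ be the law with density $L$. The $L^1$ distance between these two laws is $\mathbb E|W_f-1|$, which is $o(1)$ by Lemma 3.3.

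Under the reference measure, $x=y\circ\tau$ is uniform and independent of $\tau$. Also, $y^Jf(\tau_J)=x^J(1+g(\tau_J))$. Expanding the exponent of $L$ gives
$$L=\frac{e^{\beta H(x)}}{\mathbb E_Ge^{\beta H(x)}}\,\exp\Big(\beta\sqrt n\,\langle G^x,\psi_g(\tau)\rangle-\tfrac12\beta^2n\|\psi_g(\tau)\|^2\Big).$$
The first factor is the density of $\mathbb P_0$. Averaging over $\tau$ shows that the $(G,x)$ marginal of $\mathbb P_1$ has density $W_g(G^x)$ with respect to $\mathbb P_0$.

**The rejection step.** Given $G$, let $\nu_G(x)$ be the probability that one trial proposes and accepts $x$. Put $\Delta_G=\|\nu_G/\alpha-\mu_G\|_1$. Since $\Lambda\ge1$, inequality (5) implies the hypothesis of (2). Combining (2), the preceding paragraphs and Lemma 3.4 gives
$$\mathbb E\Delta_G\le\mathbb E\Big|\frac{W_g}{\alpha}\min\Big(1,\frac\alpha{W_{g_2}}\Big)-1\Big|+o(1)\le\Pr[W_{g_2}<\alpha]+o(1).$$
Choose a constant $\alpha>0$ so that $\mathbb E\Delta_G\le\varepsilon/4$ for large $n$.

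Given $G$, the trials are independent. The first accepted point has law $\nu_G/\|\nu_G\|_1$, which is within total variation distance $\Delta_G$ of $\mu_G$. If $\Delta_G\le1/2$, then all $T$ trials fail with probability at most $e^{-\alpha T/2}$. In all cases,
$$d_{\rm TV}(\hat\mu_G,\mu_G)\le2\Delta_G+e^{-\alpha T/2}.$$
A constant $T$ makes the expected error at most $\varepsilon$. The two rounds use $O(n^K)$ and $O(n^2)$ evaluations. ∎

## 4 Query Lower Bound for the $p$-Spin Model

**Theorem 4.1.** *Let $p\ge k\ge k_0$ and $\beta\ge(1+k^{-2})b_k$. For every randomized algorithm making $o(n^k)$ adaptive linear queries, with probability $1-o(1)$ over $G$,*
$$d_{\rm TV}(\hat\mu_G,\mu_G)\ge1-o(1),\qquad W_{2,n}(\hat\mu_G,\mu_G)\ge\frac{b_k}{9k^2\sqrt p}.$$

We deduce this from a bound on the energy of the output.

**Proposition 4.2.** *Let $p\ge k\ge k_0$ and $E=(1+\frac12k^{-2})b_k$. The output $x\in\{\pm1\}^n$ of any such algorithm satisfies $\Pr[H(x)\ge En]\to0$.*

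The proofs apply along every subsequence of dimensions, so they give the bound $\Omega(n^k)$.

### 4.1 Localizing the Output

Suppose that Proposition 4.2 fails. Then along a subsequence, the success probability is bounded away from zero. By fixing the random seed, we may assume that the algorithm is deterministic.

Append the query $\phi(x)$ and apply Gram–Schmidt. The queries become orthonormal vectors $v_1,\dots,v_Q$, with $Q=o(n^k)$. Given the earlier answers, each answer $\xi_t=\langle G,v_t\rangle$ is a standard Gaussian. Let $\Pi_t$ project onto the span of $v_1,\dots,v_t$, and put
$$H_t(z)=\sqrt n\,\langle G,\Pi_t\phi(z)\rangle.$$
Thus $H_t$ is known after $t$ queries, and $H_Q(x)=H(x)$.

From now on, we condition on $H(x)\ge En$. Events of probability $o(1)$ keep probability $o(1)$.

Fix a large integer $M$, and put $E_j=jE/M$ for $0\le j\le M+1$. For $j\le M$, let $t_j$ be the first time with $H_t(x)\ge E_jn$. With probability $1-o(1)$ we have $\max_t|\xi_t|\le\ln n$, and hence
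$$H_{t_j}(x)=E_jn+o(n).\tag{7}$$

Call a law with mean $m$ *$\lambda$-concentrated* if $\mathbb Ee^{\langle w,z-m\rangle}\le e^{\|w\|^2/(2\lambda)}$ for all $w$. The next lemma is a simple relative of the measure decompositions in [Aus18, Eld20].

**Lemma 4.3.** *For $\lambda>0$, every law on $\{\pm1\}^n$ is a mixture of $\lambda$-concentrated laws whose index is geometric with mean $e^{2\lambda n}$.*

*Proof.* Given a law $\nu$, let $m$ maximize
$$\ln\mathbb E_\nu e^{\lambda\langle m,z\rangle}-\tfrac\lambda2\|m\|^2.$$
Let $\nu'$ be the tilt of $\nu$ by $e^{\lambda\langle m,z\rangle}$. By stationarity, $\nu'$ has mean $m$. Comparing the values at $m$ and at $m+w/\lambda$ shows that $\nu'$ is $\lambda$-concentrated.

Since $\|m\|\le\sqrt n$, we have $e^{-2\lambda n}\nu'\le\nu$. Remove this piece, normalize the remainder and repeat. ∎

Choose $\lambda\to0$ so slowly that $Q/(\lambda n)^k\to0$. We build increasing $\sigma$-fields $\mathcal G_0,\dots,\mathcal G_M$ as follows. At stage $j$, first reveal $t_j$ and $\xi_1,\dots,\xi_{t_j}$. Then apply Lemma 4.3 to the conditional law of $x$, and reveal the mixture index $U_j$, drawn jointly with $x$. The law of $x$ given $\mathcal G_j$ is then $\lambda$-concentrated. With probability $1-o(1)$, every $U_j$ is at most $ne^{2\lambda n}$.

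Finally, let $\mathcal G_{M+1}$ reveal $x$. For $0\le j\le M+1$, put
$$m_j=\mathbb E[x\mid\mathcal G_j],\qquad q_j=R(m_j,m_j).$$
Let $x^{(j)}$ be a fresh draw from the law of $x$ given $\mathcal G_j$. Since $\lambda n\to\infty$, concentration gives the following in probability:
$$R(m_j,x-m_j)\to0,\qquad R(x,x^{(j)})-q_j\to0,\qquad q_{j+1}\ge q_j-o(1).\tag{8}$$
The last statement holds because $R(m_j,m_{j+1}-m_j)$ is a conditional expectation of $R(m_j,x-m_j)$.

### 4.2 Bounds on the Revealed Energy

The first bound limits how much variance the queries can see. Define
$$\Gamma(q,q')=\sum_{d<k}\binom pd\,q^{p-d}(q'-q)^d.$$
Note that $\Gamma(q,1)=\theta_k(1-q)$ and $\Gamma(q,q)=q^p$.

**Lemma 4.4.** *Fix $N$ and $j\le M$. Suppose that each of $z^1,\dots,z^N$ has the same conditional law as $x$ given $\mathcal G_j$. Then with probability $1-o(1)$,*
$$\Big\|\Pi_{t_j}\sum_l\phi(z^l)\Big\|^2\le\sum_{l,l'}\Gamma\big(q_j,R(z^l,z^{l'})\big)+o(1).$$

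*Proof.* Condition on $\mathcal G_j$, and write $\Pi=\Pi_{t_j}$ and $m=m_j$. Expand
$$n^{-p/2}z^{\otimes p}=\sum_{I\subseteq[p]}T_I(z),$$
where $T_I(z)$ has $(z-m)/\sqrt n$ in the slots of $I$ and $m/\sqrt n$ in the other slots.

Let $z,z'$ be independent draws from the conditional law. Since $\Pi$ has rank at most $Q$, Cauchy–Schwarz for the trace inner product gives
$$\mathbb E\|\Pi T_I(z)\|^2\le\sqrt Q\,\big(\mathbb E\langle T_I(z),T_I(z')\rangle^2\big)^{1/2}\le\sqrt Q\,\big(\mathbb E\,R(z-m,z'-m)^{2|I|}\big)^{1/2}.$$
By $\lambda$-concentration, this is $O(\sqrt Q\,(\lambda n)^{-|I|/2})$, which is $o(1)$ for $|I|\ge k$.

We may therefore replace $\phi(z^l)$ by $\sum_{|I|<k}T_I(z^l)$, and then drop the contraction $\Pi$. By (8), the terms $T_I(z^l)$ and $T_{I'}(z^{l'})$ have inner product $o(1)$ when $I\ne I'$. The terms with $I=I'$ sum to $\Gamma(q_j,R(z^l,z^{l'}))+o(1)$. ∎

The second bound limits the energy that selection can gain. For vertices $z^0,\dots,z^N$, let $\mathsf{Ent}(z^1,\dots,z^N\mid z^0)$ be the conditional Shannon entropy of their entries at a uniformly random coordinate.

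**Lemma 4.5.** *Fix $N$, signs $\sigma_1,\dots,\sigma_N$ and $i\le M$. With probability $1-o(1)$, the following holds simultaneously for all $t\ge t_i$ and all vertices $z^1,\dots,z^N$. With $\Phi=\sum_l\sigma_l\phi(z^l)$,*
$$\frac1n\sum_l\sigma_l\,(H_t-H_{t_i})(z^l)\le\|\Pi_t\Phi\|\sqrt{2\,\mathsf{Ent}(z^1,\dots,z^N\mid x^{(i)})}+o(1).$$

*Proof.* The point $x^{(i)}$ is a fixed function of the times $t_0,\dots,t_i$, the indices $U_0,\dots,U_i$, the first $t_i$ answers, and an independent seed. With probability $1-o(1)$, the times and indices take one of $e^{o(n)}$ values.

Fix one such value and return to the unconditioned law. The function then produces a point $z^0$ that is known at the deterministic time $t_i$. For $\eta>0$ and $t\ge t_i$, consider
$$\sum_{z^1,\dots,z^N}\exp\Big(-n\,\mathsf{Ent}(z^1,\dots,z^N\mid z^0)+\eta\sum_l\sigma_l(H_t-H_{t_i})(z^l)-\frac{\eta^2n}2\|(\Pi_t-\Pi_{t_i})\Phi\|^2\Big).$$
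This is a nonnegative martingale in $t$.

Its initial value is polynomial in $n$. Indeed, there are polynomially many joint empirical distributions, and each is realized by at most $e^{n\,\mathsf{Ent}}$ tuples.

Apply the maximal inequality, with a union bound over the $e^{o(n)}$ values and over $\eta\in\{1/n,2/n,\dots,n\}$. With probability $1-o(1)$, all these martingales stay below a common bound $e^{o(n)}$. This event depends only on $G$ and the seed, so it also has probability $1-o(1)$ after conditioning on success. Bound each summand separately and optimize over $\eta$. ∎

### 4.3 Three Inequalities

Pass to a subsequence along which $(q_0,\dots,q_{M+1})$ converges in law. Fix a point $(1-\kappa_0,\dots,1-\kappa_{M+1})$ in the support of the limit. By (8),
$$1\ge\kappa_0\ge\dots\ge\kappa_{M+1}=0.$$
Every neighborhood of this point has probability bounded away from zero. Hence an inequality that is continuous in the $q_j$, and holds with probability $1-o(1)$ up to error $o(1)$, holds exactly at this point.

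**Lemma 4.6.** *Put $h_j=h(\kappa_j/2)$. For $0\le i\le j\le M$ and every integer $L\ge1$,*
$$E-E_i\le2\sqrt{\min(1,p\kappa_i)\,h_i},\tag{9}$$
$$E_j-E_i\le\sqrt{2\,\theta_k(\kappa_j)\,h_i},\tag{10}$$
$$(E_j-E_i)^2\le\Big[\theta_k(\kappa_j)+\Gamma(1-\kappa_j,1-\kappa_{j+1})+2L(1-\kappa_j)^p\Big]\Big[\Big(1+\frac{\ln L}L\Big)s(\kappa_j)+h_{j+1}+\frac{h_i}L\Big].\tag{11}$$

*Proof.* By (8), the points $x$ and $x^{(i)}$ differ on a fraction $(1-q_i)/2+o(1)$ of the coordinates. Fano's inequality gives $\mathsf{Ent}(x\mid x^{(i)})\le h((1-q_i)/2)+o(1)$.

For (9), apply Lemma 4.5 at $t=Q$ twice. With $\Phi=\phi(x^{(i)})$, the entropy is zero, so $(H_Q-H_{t_i})(x^{(i)})\le o(n)$. With $\Phi=\phi(x)-\phi(x^{(i)})$, inequality (1) gives $\|\Phi\|^2\le2\min(1,p(1-q_i))+o(1)$. Add the two bounds and use (7).

For (10), apply Lemma 4.5 at $t=t_j$ with $\Phi=\phi(x)$, and use Lemma 4.4 and (7).

For (11), take $L$ copies of the triple $(x,x^{(j+1)},q_{j+1})$ that are conditionally independent given $\mathcal G_j$. Let the first copy be the original triple, and denote the $L$ pairs of points by $(z^l,\tilde z^l)$.

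Fix a neighborhood of $(1-\kappa_i,1-\kappa_j,1-\kappa_{j+1})$. By Jensen's inequality, with probability bounded away from zero, all $L$ copies of $(q_i,q_j,q_{j+1})$ lie in it. We work on this event, omit errors that vanish as $n\to\infty$ and the neighborhood shrinks, and put $q=1-\kappa_j$.

Each of the $2L$ points has the same conditional law as $x$ given $\mathcal G_j$. By (7), each gains energy $(E_j-E_i)n$ between times $t_i$ and $t_j$. The two points of a pair have overlap $1-\kappa_{j+1}$. Points of different pairs have overlap $q$. For $\Phi=\sum_l(\phi(z^l)+\phi(\tilde z^l))$, Lemma 4.4 therefore gives
$$\|\Pi_{t_j}\Phi\|^2\le2L\big[\theta_k(\kappa_j)+\Gamma(q,1-\kappa_{j+1})+2Lq^p\big].$$

We bound the entropy by the chain rule. Given $x^{(i)}$, the point $z^1$ costs at most $h_i$. Given $z^l$, the point $\tilde z^l$ costs at most $h_{j+1}$.

The average of $z^1,\dots,z^l$ predicts an entry of $z^{l+1}$ with mean squared error $\kappa_j(1+1/l)$. A sign of conditional variance $w$ has conditional entropy $s(w)$. By concavity and Lemma 2.1(1),
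$$\mathsf{Ent}(z^{l+1}\mid z^1,\dots,z^l)\le s\big(\kappa_j(1+1/l)\big)\le(1+1/l)\,s(\kappa_j).$$

The total entropy is thus at most $h_i+Lh_{j+1}+(L+\ln L)s(\kappa_j)$. Lemma 4.5, whose left side is $2L(E_j-E_i)$, now gives (11). ∎

### 4.4 Proof of Proposition 4.2

Put $u_j=p\kappa_j$ and $s_0=s(k/p)$. Lemma 2.2 gives $s_0\le b_k^2\le3s_0$, and Lemma 2.1 gives
$$h_j\le s(2\kappa_j)\le\max(1,2u_j/k)\,s_0.$$
We will use the Chernoff bound $\Pr[\mathrm{Bin}(p,\kappa_j)\le u_j/2]\le e^{-u_j/8}$. We split the energy into three phases.

**Early phase.** For $r\ge1$, let $i_r$ be the first index with $u_{i_r}\le2^rk$. Then $i_r=0$ once $2^rk\ge p$. When $i_{r+1}<i_r$, apply (10) with $i=i_{r+1}$ and $j=i_r-1$. This gives
$$E_{i_r}-E_{i_{r+1}}\le\frac EM+\sqrt{2^{r+3}e^{-2^rk/8}s_0}.$$
Summing over $r$, and writing $i=i_1$ from now on, we obtain
$$E_i\le k^{-3}b_k+pE/M.\tag{12}$$

**Late phase.** Let $j+1\ge i$ be the first index with $u_{j+1}\le\sqrt k$, and put $v=\min(1,u_{j+1})$. Apply Lemma 2.1(2) with $N=k$, $\kappa=k/p$ and $t=u_{j+1}/(2k)$. It gives
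$$h_{j+1}\le(k^{-1/3}v+k^{-3})\,b_k^2.\tag{13}$$
By (9), which holds trivially at the index $M+1$,
$$E-E_{j+1}\le2\sqrt{vh_{j+1}}\le\frac{vb_k}{28}+\frac{28h_{j+1}}{b_k}\le b_k\Big(\frac v{14}+Ck^{-3}\Big).\tag{14}$$

**Middle phase.** If $j+1=i$, this phase is empty. Otherwise $\sqrt k<u_j\le2k$. Put $\theta=\theta_k(\kappa_j)$ and $D\sim\mathrm{Bin}(p,\kappa_j)$. Splitting at $D=u_j/2$ gives
$$\Gamma(1-\kappa_j,1-\kappa_{j+1})=\mathbb E\big[(1-u_{j+1}/u_j)^D;\ D<k\big]\le\theta e^{-u_{j+1}/2}+e^{-\sqrt k/8}.$$
Also, $e^{-u_{j+1}/2}\le1-v/3$.

Take $L=k^4$ in (11). The first bracket is at most $2\theta(1-v/6)+k^{-3}$. The second is at most $s(\kappa_j)+h_{j+1}+Ck^{-3}s_0$. Now use $2\theta s(\kappa_j)\le b_k^2$, the bound $s(\kappa_j)\le2s_0$, and (13). They give
$$(E_j-E_i)^2\le b_k^2\Big(1-\frac v7+Ck^{-3}\Big).$$
Hence, whether or not the phase is empty,
$$E_{j+1}-E_i\le b_k\Big(1-\frac v{14}+Ck^{-3}\Big)+\frac EM.\tag{15}$$

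Adding (12), (14) and (15), the terms in $v$ cancel:
$$E\le(1+Ck^{-3})\,b_k+(p+1)E/M.$$
For $k\ge k_0$ and $M$ large, this contradicts $E=(1+\frac12k^{-2})b_k$. ∎

### 4.5 Proof of Theorem 4.1 and Corollary 1.3

*Proof of Theorem 4.1.* Put $\beta'=(1+k^{-2})b_k$. By Lemma 2.2, the implication (2) applies at $\beta'$. Under the corresponding planted law, $H(x)/n\to\beta'$ in probability. The Gibbs measure at $\beta'$ therefore gives mass $1-o(1)$ to
$$\{z:H(z)\ge(1+\tfrac34k^{-2})\,b_kn\},$$
with probability $1-o(1)$. The mass of this set increases with the inverse temperature, so the same holds for $\beta\ge\beta'$.

By Proposition 4.2 and Markov's inequality, $\hat\mu_G$ gives mass $1-o(1)$ to the set $\{z:H(z)<En\}$, with probability $1-o(1)$. The two sets are disjoint, which proves the total variation bound.

A union bound over the $4^n$ pairs of vertices, together with (1), shows that with probability $1-o(1)$,
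$$|H(z)-H(z')|\le2n\|\phi(z)-\phi(z')\|\le2\sqrt{pn}\,\|z-z'\|\quad\text{for all }z,z'.$$
The two sets are then at distance at least $b_k\sqrt n/(8k^2\sqrt p)$. This proves the Wasserstein bound. ∎

*Proof of Corollary 1.3.* All lower bounds come from Theorem 4.1. If $k=p$, then $O(n^p)$ evaluations determine $H$. By Lemma 2.2, this is the case when $\beta\ge\sqrt{2\ln2}$, which proves part 3.

If $k<p$, then $\beta<(1+(k+1)^{-2})b_{k+1}$. Theorem 3.1(i), applied with $k+1$, gives part 1.

For fixed $0<\beta<\sqrt{2\ln2}$, Lemma 2.2 gives $2s(k/p)\to\beta^2$ as $p\to\infty$. Thus $k/p\to4\delta(1-\delta)$. Theorem 3.1(ii), applied with $k+1$, gives part 2. The final claim follows from Theorems 3.1(ii) and 4.1, both applied with $j$. ∎
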